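\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[left=2.2cm, right=2.2cm, bottom=2.5cm, top=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ca}[1]{\mathcal{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Even and pulsing advertising in a PDE model of goodwill]{Elasticity thresholds for even and pulsing advertising in a PDE model of goodwill dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when optimal advertising settles down in the Bogusz--G\'orajski model of goodwill in a segmented market. We allow increasing concave revenues and convex costs such that the elasticity of marginal revenue is at most $\eta$ and that of marginal cost is at least $\sigma>0$. Let $\kappa=\eta/\sigma$, let $r$ be the discount rate, and let $R_0<1$ be the reproduction number of consumer recommendations. If $R_0=0$ and $\kappa<\coth^2(r/4)$, every optimal path with bounded, uniformly positive initial goodwill satisfies an exponential turnpike estimate around a unique steady state. The constant is sharp: above it there are markets in which the unique optimal policy is periodic. The critical ratio tends to $\coth^2(r/4)$ as $R_0\to0$ and to $1$ as $R_0\to1$. In between we determine it up to an absolute factor. The original model with power functions has $\kappa<1$ and has the turnpike property at every discount rate.
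\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the long-run behaviour of optimal advertising in the goodwill model of Bogusz and G\'orajski \cite{BG}, taken with general revenues and costs. The goodwill $G(t,a)$ at time $t\in[0,T)$ among consumers with usage experience $a\in[0,1]$ solves
\begin{align}\label{state}
\left\{\begin{array}{l}
\frac{\partial G(t,a)}{\partial t}+\frac{\partial G(t,a)}{\partial a}+\delta(a)G(t,a)=v(t,a),\medskip\\
G(t,0)=\int_0^1\big(R(a)G(t,a)+b(a)v(t,a)\big)da+v_0(t),\medskip\\
G(0,a)=G_0(a).
\end{array}\right.
\end{align}
The controls $v,v_0\geq0$ are the amounts of effective advertising received by current and by new consumers. Goodwill depreciates at the rate $\delta$. The term $RG$ describes spontaneous recommendations, and $bv$ describes recommendations prompted by advertising. For a horizon $T\in(0,\infty]$ the firm maximizes
\begin{align}\label{J}
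J=\int_0^Te^{-rt}\left(\int_0^1\big(\Pi(a,G(t,a))-\Ca C(a,v(t,a))\big)da-\Ca C(0,v_0(t))\right)dt .
\end{align}

In \cite{BG} the horizon is finite, $b=1$, and the revenue $\Pi$ and the cost $\Ca C$ are powers. That paper proves that a unique optimum exists and explores its shape by simulation. It does not say what the firm should do over a long product life cycle. Advertising might approach a constant profile, which is called \emph{even} advertising, or it might rise and fall for ever, which we call \emph{pulsing}. Concavity does not decide the matter, because an advertisement in \eqref{state} acts twice. It acts on the consumers who see it and, through their recommendations, on later generations, and discounting weighs these two effects differently.

Our answer depends on the discount rate $r$ and on two further numbers. The first is
\[
R_0=\int_0^1R(a)e^{-\int_0^a\delta}\,da,
\]
which is assumed to be less than $1$, as in \cite{BG}. The second is $\kappa=\eta/\sigma$, where $\eta$ is an upper bound for $-G\Pi_{GG}/\Pi_G$ and $\sigma>0$ is a lower bound for $v\Ca C_{vv}/\Ca C_v$. Revenue is nondecreasing and concave, and the initial goodwill is bounded and bounded away from zero.

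Let $\kappa^*(r,R_0)$ be the largest number such that every market with $\kappa<\kappa^*(r,R_0)$ has the global exponential turnpike property (Definition \ref{d:turnpike}). We prove that for every $r>0$
\begin{align}\label{main}
\kappa^*(r,0)=\lim_{R_0\to0}\kappa^*(r,R_0)=\coth^2\frac r4,\qquad\qquad \lim_{R_0\to1}\kappa^*(r,R_0)=1 .
\end{align}
For all $R_0\in[0,1)$ we prove
\begin{align}\label{sandwich}
\max\left\{1,\frac{2(2-H)}{(H-1)^2}\right\}\leq\kappa^*(r,R_0)\leq\left(\frac{\sqrt H+1}{\sqrt H-1}\right)^2,\qquad\text{where}\quad H=\frac{e^r-R_0}{1-R_0}.
\end{align}
The two bounds differ by at most an absolute factor. We do not find the exact value of $\kappa^*$ for $0<R_0<1$.

The lower bounds (Theorem \ref{t:turnpike}) hold for arbitrary profiles $\delta,R,b$ and for initial goodwill at any distance from the steady state. The upper bound (Theorem \ref{t:pulsing}) comes from specially designed markets whose unique optimal policy is periodic. The model of \cite{BG} has $\kappa<1$ throughout its parameter range, so its optimal advertising is asymptotically even at every discount rate (Corollary \ref{c:BG}). By \eqref{main}, recommendations can remove the stabilizing effect of patience. At the rate $r=0.028$ used in \cite{BG}, the threshold is about $20\,000$ for $R_0=0$, and it tends to $1$ as $R_0\to1$.

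The main tool is a pointwise inequality (Lemma \ref{l:sharp}). Classical turnpike proofs pair the deviation of the state with the deviation of the shadow price, which gives an estimate in $L^2$. We use nonlinear test functions of the relative deviations, and the sharp constant appears in $L^{1+\cosh(r/2)}$.

Section \ref{s:lit} discusses earlier work, and Section \ref{s:model} states the assumptions. In Section \ref{s:eq} we solve \eqref{state} cohort by cohort. Section \ref{s:opt} treats the optimal solution, its bounds and the steady state. The turnpike theorem is proved in Section \ref{s:turnpike}, and the pulsing markets are constructed in Section \ref{s:pulsing}. Section \ref{s:critical} derives \eqref{main} and \eqref{sandwich} and gives numerical values.

\section{Literature review}\label{s:lit}
In the model of Nerlove and Arrow \cite{NA} goodwill is a single number, and the firm steers it to a constant level. Whether advertising should be even or pulsed has been debated at least since Sasieni \cite{Sas}; see Feinberg \cite{Fein}. Pulsing has been explained by fixed and pulsing costs \cite{HH}, by advertising wearout \cite{Mesak} and by delayed forgetting \cite{AN}. None of these features is present in \eqref{state}--\eqref{J}. The problem is concave, and more advertising never lowers goodwill at any date.

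Goodwill in an age-segmented market was studied over an infinite horizon by Faggian and Grosset \cite{FG}. Segmentation by usage experience and the boundary condition with recommendations are due to \cite{BG}, and loyalty programs were added in \cite{GM}. A maximum principle for such systems is given in \cite{FTV}. The closest work on the long run is that of Faggian, Gozzi and Kort \cite{FGK} on vintage capital, which obeys the same transport equation without recommendations. They compute steady states for concave revenues and give abstract sufficient conditions for stability. The survey \cite{FFFG} describes this area. We know of no sharp condition for global convergence in these models.

In finite dimensions, Rockafellar \cite{Rock}, Cass and Shell \cite{CS} and Brock and Scheinkman \cite{BS} proved global stability when the discount rate is small compared with the curvature of the Hamiltonian. Our lower bound $2(2-H)/(H-1)^2$ is of this kind, with elasticities in place of uniform curvature. Benhabib and Nishimura \cite{BN} showed that discounting can produce optimal cycles in concave problems through imaginary characteristic roots. We use the same mechanism in Section \ref{s:pulsing}. For one state variable in discrete time, Mitra \cite{Mitra} characterized the turnpike property. Exponential estimates with two boundary layers, as in Definition \ref{d:turnpike}, are standard in undiscounted control \cite{TZ}.

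Three ideas from analysis lie behind our proofs, although we do not use the corresponding theorems. The condition $\kappa<1$ reflects the contraction of maps of degree less than one in Thompson's metric \cite{Th}. The number $\tanh(r/4)$ has the form of Birkhoff's contraction coefficient \cite{Bir}. Obtaining a sharp constant by integrating a pointwise inequality is in the spirit of Burkholder \cite{Burk}.

\section{Optimal goodwill model with general revenues and costs}\label{s:model}
Let $\iota_a$ denote the unit mass at $a$, and let $\nu$ be the sum of $\iota_0$ and Lebesgue measure on $[0,1]$. We merge the two controls by setting $v(t,0)=v_0(t)$ and $b(0)=1$. Put $D(a)=e^{-\int_0^a\delta}$. A \emph{market} consists of Borel data satisfying the following assumptions with some $\eta,\sigma>0$.
\begin{enumerate}
\item[(A1)] $r>0$, the functions $\delta,R\geq0$ are bounded, $R_0=\int_0^1RD\,da<1$, and $b$ lies between two positive constants. Advertising is possible in a set of segments $A\subset[0,1]$ with $\nu(A)>0$, up to an intensity $I\in(0,\infty]$.
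\item[(A2)] $\Pi(a,\cdot)\in C^1(0,\infty)$. As functions of $G$, $\Pi_G$ is nonnegative and nonincreasing, and $G^\eta\Pi_G$ is nondecreasing. The function $K(a)=\Pi_G(a,1)$ is bounded and $\int_0^1K\,da>0$.
\item[(A3)] $\Ca C(a,\cdot)\in C^1[0,\infty)$ and $\Ca C(a,0)=0$. For $a\in A$ the function $v^{-\sigma}\Ca C_v(a,v)$ is positive and nondecreasing in $v>0$, and $\Ca C_v(a,1)$ lies between two positive constants.
\end{enumerate}
We normalize $\Pi(a,1)=0$ and define $\Pi$ and $\Pi_G$ at $G=0$ by their limits, which may be infinite. We write $\kappa=\eta/\sigma$.

A control $v$ is admissible if $0\leq v\leq I$, $v=0$ for $a\notin A$, and its discounted cost is finite. The initial goodwill always satisfies $\log G_0\in L^\infty(0,1)$. The letters $c,C$ denote positive constants that may depend on the market and on $G_0$, but never on $T$.

For $a\in A$ and $q\geq0$ let $V(a,q)=\min\{I,\Ca C_v(a,\cdot)^{-1}(q)\}$. This is the best response to a shadow price $q$. By (A3),
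\begin{align}\label{V}
V(a,q)\leq V(a,\theta q)\leq\theta^{1/\sigma}V(a,q)\quad(\theta\geq1),\qquad c\min\{1,q^{1/\sigma}\}\leq V(a,q)\leq C\max\{1,q^{1/\sigma}\}.
\end{align}
By (A2),
\begin{align}\label{Pi}
K(a)\min\{1,G^{-\eta}\}\leq\Pi_G(a,G)\leq K(a)\max\{1,G^{-\eta}\}.
\end{align}

\begin{definition}\label{d:steady}
A pair $(\bar G,\bar v)$ of functions of $a$, with $\log\bar G$ bounded, is a steady state if for $T=\infty$ and $G_0=\bar G$ the constant control $\bar v$ is optimal and keeps the goodwill equal to $\bar G$.
\end{definition}

\begin{definition}\label{d:turnpike}
A market has the turnpike property if it has a steady state $(\bar G,\bar v)$ such that, for every $G_0$, there are $C,\varepsilon>0$ for which the optimal pair $(G,v)$ satisfies
\begin{align}\label{turnpike}
\|G(t,\cdot)-\bar G\|_{L^1(0,1)}+\int_{(t-1)^+}^t\|v(t',\cdot)-\bar v\|_{L^1(\nu)}\,dt'\leq C\left(e^{-\varepsilon t}+e^{-\varepsilon(T-t)}\right)
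\end{align}
for all $T\in(0,\infty]$ and $t\in[0,T)$.
\end{definition}
For $T=\infty$ the last term is zero, so the steady state is then unique and attracts all optimal paths. Optimal pairs are bounded uniformly in $T$ (Lemma \ref{l:bounds}). Hence \eqref{turnpike} implies the same estimate in $L^2$, with rate $\varepsilon/2$.

\section{The solution to the goodwill equation along cohorts}\label{s:eq}
Consumers who enter the market at time $\tau$ form the cohort $\tau$. For a function $F(t,a)$ we write $F^\tau(a)=F(\tau+a,a)$. Controls are extended by zero to $t<0$. Put $\chi(a)=\one_{a>0}/D(a)$ and define measures on $[0,\infty)$ by
\[
\mu(d\ell)=R(\ell)D(\ell)\one_{\ell\leq1}\,d\ell,\qquad U=\sum_{n\geq0}\mu^{*n},\qquad k_a=b(a)\iota_a+\chi(a)\,\mu|_{(a,1]},
\]
\begin{align}\label{Lambda}
\Lambda_{a,a'}=D(a')\big(\chi(a)\one_{a<a'}\,\iota_0+k_a*U\big).
\end{align}
The total mass $|\Lambda_{a,a'}|$ lies between two positive constants.

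We understand \eqref{state} along characteristics, as in \cite{FTV} and \cite[Section 4.3]{BG}. Let $B(\tau)=G(\tau,0)$ for $\tau\geq0$, and $B(\tau)=G_0(-\tau)/D(-\tau)$ for $-1\leq\tau<0$. Then \eqref{state} reads
\begin{align}
G^\tau(a')&=D(a')\left(B(\tau)+\int_0^{a'}\chi(a)v^\tau(a)\,da\right),&&\tau+a'\geq0,\label{char}\\
B(t)&=\int B(t-\ell)\,\mu(d\ell)+\iint v^{t-\ell}(a)\,k_a(d\ell)\,\nu(da),&&t\geq0.\label{renewal}
\end{align}
The renewal equation \eqref{renewal} has a unique locally integrable solution, given by convolution with $U$. Therefore
\begin{align}\label{G}
G^\tau(a')=D(a')B^0(\tau)+(\Ca Lv)^\tau(a'),\qquad(\Ca Lv)^\tau(a')=\iint v^{\tau-\ell}(a)\,\Lambda_{a,a'}(d\ell)\,\nu(da).
\end{align}
Here $B^0$ is the solution for $v=0$. Induction over unit intervals gives $0\leq B^0(\tau)\leq CR_0^{\lfloor\tau\rfloor+1}$, with $0^0=1$. The variable $\ell$ is the gap between the cohort that sees an advertisement and the cohort whose goodwill it raises.

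Let $N$ be a random variable with $\mathbb P(N=n)=(1-R_0)R_0^{n-1}$ for $n\geq1$. Then $\E e^{-rN}=1/H$, with $H$ as in \eqref{sandwich}.

\begin{lemma}\label{l:dom}
If $\lambda\colon[0,\infty)\to\R$ is nonincreasing, then $\int\lambda\,d\Lambda_{a,a'}\geq|\Lambda_{a,a'}|\,\E\lambda(N)$ for all $a,a'$. For nondecreasing $\lambda$ the reverse inequality holds.
\end{lemma}
\begin{proof}
The measure $k_a*\mu^{*(n-1)}$ has mass $|k_a|R_0^{n-1}$ and is carried by $[0,n]$. This proves the inequality for $k_a*U$. For $\iota_0$ it follows from $\lambda(0)\geq\E\lambda(N)$. For the second statement replace $\lambda$ by $-\lambda$.
\end{proof}

Given $P(t,a)\geq0$ vanishing for $t\notin[0,T)$, define
\begin{align}\label{q}
q^\tau(a)=\iint e^{-r(\ell+a'-a)}P^{\tau+\ell}(a')\,\Lambda_{a,a'}(d\ell)\,da'.
\end{align}
By Tonelli's theorem, for every $\zeta\geq0$ vanishing for $t<0$,
\begin{align}\label{dual}
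\iint e^{-rt}P\,\Ca L\zeta\,da\,dt=\iint e^{-rt}q\,\zeta\,\nu(da)\,dt .
\end{align}
We also put
\begin{align}\label{f}
f(\tau)=\int_0^1e^{-ra'}D(a')P^\tau(a')\,da',\qquad\xi(\tau)=\int e^{-r\ell}f(\tau+\ell)\,U(d\ell)\geq f(\tau).
\end{align}
Inserting \eqref{Lambda} into \eqref{q} gives, almost everywhere,
\begin{align}\label{qbounds}
b(a)\xi(t)\leq q(t,a)\leq C\|f\|_{L^\infty}.
\end{align}

\section{The optimal solution and the steady state}\label{s:opt}
From now on $P(t,a)=\Pi_G(a,G(t,a))$ for $t\in[0,T)$. Then $q$ is the current shadow price of advertising, and $\xi$ is that of a new consumer. Marginal revenue may be unbounded near $G=0$, so we derive the optimality condition directly.

\subsection{Existence, uniqueness and optimality conditions}
\begin{theorem}\label{t:exist}
For every $T\in(0,\infty]$ there is a unique optimal control. It satisfies
\begin{align}\label{foc}
v(t,a)=V(a,q(t,a))\quad\text{a.e. on }[0,T)\times A.
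\end{align}
Conversely, an admissible control that satisfies \eqref{foc} and for which $\log G$ is bounded is optimal.
\end{theorem}
\begin{proof}
All spaces and integrals in this proof carry the weight $e^{-rt}$. Taking $P=1$ in \eqref{dual} shows that $\Ca L$ is bounded in $L^1$. We have $\Pi(a,G)\leq K(a)G$ and $\Ca C(a,v)\geq cv^{1+\sigma}-C$. Hence $-J$ is coercive on the reflexive space $L^{1+\sigma}$. It is convex, and it is lower semicontinuous by Fatou's lemma applied to $KG-\Pi$ and to $\Ca C$. It is finite at $v=\min\{1,I\}\one_A$, for which $\log G$ is bounded. So a maximizer $v$ of $J$ exists. It is unique because $\Ca C$ is strictly convex.

Let $\theta_0>0$, and let $E\subset[0,T)\times A$ be any measurable set on which $v+\theta_0\leq I$ and $\Ca C_v(a,v+\theta_0)\leq1/\theta_0$. Divide $J(v+\theta\one_E)-J(v)\leq0$ by $\theta$ and let $\theta\downarrow0$. Monotone convergence and \eqref{dual} give $\int_Eq\leq\int_E\Ca C_v(a,v)$. Hence $q\leq\Ca C_v(a,v)$ a.e. on $\{v<I\}$.

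By (A2), $GP\leq2^\eta(\Pi(a,2G)-\Pi(a,G))$, where $0\cdot\infty=0$. Thus $GP$ is integrable, and by \eqref{dual} so is $qv$. Now compare $v$ with $v-\theta v\one_E$, for any measurable $E$ and $\theta\leq1/2$. The new state is at least $G/2$, so the difference quotients of the revenue are dominated by $2^\eta GP$. Those of the cost converge monotonically. In the limit $\int_Eqv\geq\int_Ev\,\Ca C_v(a,v)$. Hence $\Ca C_v(a,v)\leq q<\infty$ a.e. on $\{v>0\}$, and \eqref{foc} follows.

For the converse, $q$ is bounded by \eqref{Pi} and \eqref{qbounds}, and $\Ca C_v(a,v)\leq q$. For every admissible $\tilde v$, concavity, \eqref{dual} and \eqref{foc} give $J(\tilde v)-J(v)\leq\int(q-\Ca C_v(a,v))(\tilde v-v)\leq0$.
\end{proof}

\subsection{Bounds independent of the horizon}
\begin{lemma}\label{l:bounds}
The optimal solution satisfies $f,q,v,G\leq C$ almost everywhere. Moreover $q,v\geq c$ a.e. on $[0,T-1)\times A$, and $G^\tau\geq c$ for a.e. $\tau\in[0,T-1)$.
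\end{lemma}
\begin{proof}
The boundary condition, \eqref{V}, \eqref{qbounds} and \eqref{foc} give, for a.e. $\tau\in[0,T)$,
\begin{align}\label{Blow}
G^\tau\geq D(1)B(\tau)\geq D(1)\int_Ab(a)v(\tau,a)\,\nu(da)\geq c\min\{1,\xi(\tau)^{1/\sigma}\}.
\end{align}
If $\xi(\tau)\geq1$, then \eqref{Pi} and \eqref{Blow} give $f(\tau)\leq C$. If $\xi(\tau)<1$, then $f(\tau)<1$ by \eqref{f}. For the initial cohorts $\tau<0$ we have $G^\tau\geq c$ by \eqref{char}, so again $f(\tau)\leq C$. Hence $f\leq C$. The bounds on $q$, $v$ and $G$ follow in turn from \eqref{qbounds}, \eqref{V} and \eqref{G}.

Now \eqref{Pi} gives $P\geq cK$ on $[0,T)\times[0,1]$. So $\xi\geq f\geq c$ on $[0,T-1)$, and the lower bounds follow from \eqref{qbounds}, \eqref{V} and \eqref{Blow}.
\end{proof}

\subsection{Existence of a steady state}
\begin{prop}\label{p:steady}
Every market has a steady state such that $c\leq\bar v,\bar q\leq C$ and $\bar v=V(a,\bar q)$ on $A$, where $\bar P(a)=\Pi_G(a,\bar G(a))$ and
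\begin{align}\label{steady}
\bar G(a')=\int_A\bar v(a)|\Lambda_{a,a'}|\,\nu(da),\qquad\bar q(a)=\iint e^{-r(\ell+a'-a)}\bar P(a')\,\Lambda_{a,a'}(d\ell)\,da'.
\end{align}
\end{prop}
\begin{proof}
Fix $\theta\in(0,1)$. Given $G\in C[0,1]$, put $\bar P=\Pi_G(a,\max\{G,\theta\})$ and compute $\bar q$, $\bar v$ and $\bar G$ from the stated formulae. The map $G\mapsto\bar G$ is continuous on $C[0,1]$, and its values are uniformly bounded and uniformly Lipschitz. By Schauder's theorem it has a fixed point.

At the fixed point the quantities \eqref{f} are constants $\bar f\leq\bar\xi$, and \eqref{qbounds} and \eqref{Blow} hold with constants independent of $\theta$. If $\bar\xi<1$, then $\bar q,\bar v,\bar G\leq C$, so $\bar P\geq cK$ and $\bar\xi\geq c$. In either case $\bar\xi\geq c$, and hence $\bar G\geq c$ with $c$ independent of $\theta$. For $\theta<c$ the truncation is inactive. The bounds on $\bar q$ and $\bar v$ follow from \eqref{qbounds} and \eqref{V}. The pair solves \eqref{char}--\eqref{renewal}, and it is optimal by Theorem \ref{t:exist}.
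\end{proof}

\section{The turnpike property}\label{s:turnpike}
\begin{theorem}\label{t:turnpike}
A market satisfying (A1)--(A3) has the turnpike property in each of the following cases:
\begin{enumerate}
\item[(a)] $\kappa<\coth^2(r/4)$ and $R_0\leq R_*$, where $R_*>0$ depends only on $\kappa$ and $r$;
\item[(b)] $\kappa(H-1)^2<2(2-H)$;
\item[(c)] $\kappa<1$.
\end{enumerate}
\end{theorem}
We first reduce the theorem to an inequality between functions of two real variables. We then prove that inequality in each case.

\subsection{Reduction to a pointwise inequality}
Fix the steady state of Proposition \ref{p:steady} and an optimal pair $(G,v)$. Let $Y=\{a:K(a)>0\}$ and $\Ca J=[0,T-2)$. For $\tau\in\Ca J$, $a\in A$ and $a'\in Y$ define the ratios
\[
w^\tau(a)=\frac{v^\tau(a)}{\bar v(a)},\qquad y^\tau(a)=\frac{q^\tau(a)}{\bar q(a)},\qquad g^\tau(a')=\frac{G^\tau(a')}{\bar G(a')},\qquad p^\tau(a')=\frac{P^\tau(a')}{\bar P(a')}.
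\]
For $\tau\notin\Ca J$ set all four equal to $1$. By Lemma \ref{l:bounds} and \eqref{Pi} they lie in $[c,C]$.

We use the strict inequalities in Theorem \ref{t:turnpike} to keep a margin $u>0$. Put
\[
\sigma_1=\frac{\sigma}{1+u},\qquad\eta_1=(1+u)\eta,\qquad\kappa_1=\frac{\eta_1}{\sigma_1}=(1+u)^2\kappa,\qquad s=\log w,\qquad z=-\frac{\log p}{\eta_1}.
\]
Then $|s|,|z|\leq M$ for some $M$ independent of $T$.

Call $(\psi,\phi)$ a \emph{test pair of order} $j\geq1$ if each of the two functions is the product of $s\mapsto s|s|^{j-1}$ and a positive continuous function on $\R$. For such a pair define
\begin{align*}
X(s,z)&=(e^{\sigma_1s}-e^{-\eta_1z})\psi(s),&\Ca A(s)&=(e^{\sigma s}-e^{\sigma_1s})\psi(s),\\
Z(s,z)&=(e^z-e^s)\phi(z),&\Ca B(z)&=(e^{(1+u)z}-e^z)\phi(z).
\end{align*}
The functions $\Ca A$ and $\Ca B$ are nonnegative. On $[-M,M]$ they lie between two positive multiples of $|\cdot|^{j+1}$.

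By \eqref{V}, $\sigma s$ lies between $0$ and $\log y$. By (A2), $(1+u)z$ lies between $0$ and $\log g$. Consequently, whichever cohorts and segments $(w,y)$ and $(g,p)$ are taken from,
\begin{align}\label{sector}
(y-p)\psi(s)\geq X+\Ca A,\qquad(g-w)\phi(z)\geq Z+\Ca B.
\end{align}

\begin{prop}\label{p:core}
Write $h=e^{-r\ell}$. Suppose that for some $u>0$ and some test pair of order $j$,
\begin{align}\label{key}
hX+Z+\tfrac12(h\Ca A+\Ca B)\geq\lambda(\ell)\big(\Phi_1(s)+\Phi_2(z)\big)\qquad\text{for all }\ell\geq0,\ |s|,|z|\leq M.
\end{align}
Here $\Phi_1,\Phi_2$ are continuous with $0\leq\Phi_i\leq C|\cdot|^{j+1}$ on $[-M,M]$. The function $\lambda$ is nonincreasing, $\E\lambda(N)\geq0$, and $|\lambda(\ell)|\leq Ce^{\alpha\ell}$ for some $\alpha>0$ with $R_0e^\alpha<1$. If these data do not depend on $T$, then \eqref{turnpike} holds.
\end{prop}
\begin{proof}
\emph{Step 1: equations for the ratios.} We have $B^0(\tau)\leq Ce^{-\alpha\tau}$ and $(k_a*U)((\ell,\infty))\leq Ce^{-\alpha\ell}$. For a.e. $\tau\in\Ca J$, formulae \eqref{G}, \eqref{q} and \eqref{steady} give
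\begin{align}
\left|\int_A\int\bar v(a)\big(g^\tau(a')-w^{\tau-\ell}(a)\big)\Lambda_{a,a'}(d\ell)\,\nu(da)\right|&\leq Ce^{-\alpha\tau},\label{e1}\\
\left|\int_Y\int e^{-r(\ell+a')}\bar P(a')\big(y^\tau(a)-p^{\tau+\ell}(a')\big)\Lambda_{a,a'}(d\ell)\,da'\right|&\leq Ce^{-\alpha(T-\tau)}.\label{e2}
\end{align}
Indeed, the two integrals are equal to
\[
D(a')B^0(\tau)+\iint_{\ell>\tau}\big(v^{\tau-\ell}(a)-\bar v(a)\big)\Lambda_{a,a'}(d\ell)\,\nu(da)
\quad\text{and}\quad
\int_{\ell\geq T-2-\tau}e^{-r\ell}\big(f(\tau+\ell)-\bar f\big)(k_a*U)(d\ell),
\]
and $v$ and $f$ are bounded by Lemma \ref{l:bounds}.

\emph{Step 2: testing the equations.} Fix $t\in[0,T)$ and $0<\varepsilon\leq\alpha/2$. Put $\Omega(\tau)=e^{-\varepsilon|\tau-t|}$ and $\Ca E=e^{-\varepsilon t}+e^{-\varepsilon(T-t)}$. Write
\[
\langle F\rangle=\int_A\int_Y\int_{[0,\infty)}\int_\R F\,e^{-ra'}\bar v(a)\bar P(a')\,d\tau\,\Lambda_{a,a'}(d\ell)\,da'\,\nu(da).
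\]
Inside the brackets, $w,y,s$ are evaluated at $(\tau,a)$ and $g,p,z$ at $(\tau+\ell,a')$. Also $\Omega=\Omega(\tau)$ and $\Omega_+=\Omega(\tau+\ell)$.

Multiply the integral in \eqref{e1} by $e^{-ra'}\bar P(a')\Omega(\tau)\phi(z^\tau(a'))$ and integrate in $(\tau,a')$. Multiply the integral in \eqref{e2} by $\bar v(a)\Omega(\tau)\psi(s^\tau(a))$ and integrate in $(\tau,a)$. Both multipliers vanish for $\tau\notin\Ca J$. Shift $\tau$ by $\ell$ in the first result, add the second, and use \eqref{sector}. This gives
\begin{align}\label{tested}
\big\langle\Omega h(X+\Ca A)+\Omega_+(Z+\Ca B)\big\rangle\leq C\int_{\Ca J}\Omega(\tau)\big(e^{-\alpha\tau}+e^{-\alpha(T-\tau)}\big)d\tau\leq C\Ca E.
\end{align}

\emph{Step 3: a lower bound.} By \eqref{key}, the integrand on the left of \eqref{tested} is at least
\begin{align}\label{split}
\Omega\big(\tfrac12h\Ca A+\lambda\Phi_1\big)+\Omega_+\big(\tfrac12\Ca B+\lambda\Phi_2\big)+(\Omega_+-\Omega)\big(Z+\tfrac12\Ca B-\lambda\Phi_2\big).
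\end{align}
Let $\Ca N=\langle\Omega|s|^{j+1}+\Omega_+|z|^{j+1}\rangle$, which is finite. For any continuous $F$, the integrals $\int\Omega F(s)\,d\tau$ and $\int\Omega_+F(z)\,d\tau$ do not depend on $\ell$. We may therefore integrate in $\tau$ first and apply Lemma \ref{l:dom} to the integral in $\ell$. We obtain
\[
\langle\Omega\lambda\Phi_1\rangle\geq0,\qquad\langle\Omega_+\lambda\Phi_2\rangle\geq0,\qquad\langle\Omega h\Ca A\rangle\geq H^{-1}\langle\Omega\Ca A\rangle.
\]
So the first two terms of \eqref{split} contribute at least $c\Ca N$.

For the third term, note that $|\Omega_+-\Omega|\leq(e^{\varepsilon\ell}-1)\min\{\Omega,\Omega_+\}$ and $|Z|\leq C(|s|^{j+1}+|z|^{j+1})$. By Lemma \ref{l:dom} again, its contribution is at most $C\,\E[(e^{\varepsilon N}-1)e^{\alpha N}]\,\Ca N$ in absolute value. The constants do not depend on $\varepsilon$, $t$ or $T$. Since $R_0e^\alpha<1$, the expectation tends to $0$ with $\varepsilon$. Fixing $\varepsilon$ small, we conclude that $\Ca N\leq C\Ca E$.

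\emph{Step 4: return to $v$ and $G$.} For $t<T$ let $\Delta(t)=\int_{t-1}^t\|v(t',\cdot)-\bar v\|_{L^1(\nu)}dt'$. If $2\leq t<T-2$, this integral involves only cohorts in $[t-2,t]\subset\Ca J$, and for these $|v^\tau-\bar v|\leq C|s^\tau|$. Moreover $\bar v\geq c$ on $A$, $|\Lambda_{a,a'}|\geq c$ and $\int\bar P\,da'>0$. H\"older's inequality gives $\Delta(t)\leq C\Ca N^{1/(j+1)}$, and hence
\begin{align}\label{Delta}
\Delta(t)\leq C\big(e^{-\varepsilon_1t}+e^{-\varepsilon_1(T-t)}\big),\qquad\varepsilon_1=\frac{\varepsilon}{j+1}.
\end{align}
For all other real $t<T$, \eqref{Delta} holds because $v$ is bounded.

Finally, subtract the first formula of \eqref{steady} from \eqref{G}. The measure $k_a*\mu^{*n}$ is carried by $[a,n+1]$, so
\[
\|G(t,\cdot)-\bar G\|_{L^1(0,1)}\leq Ce^{-\alpha t}+C\sum_{n\geq0}R_0^n\sum_{i=0}^{n+1}\Delta(t-i).
\]
Since $R_0e^{\varepsilon_1}<1$, this and \eqref{Delta} prove \eqref{turnpike} with rate $\varepsilon_1$.
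\end{proof}

\subsection{Two pointwise inequalities}
In this subsection $s$ and $z$ are arbitrary real numbers. The first lemma gives the sharp constant.

\begin{lemma}\label{l:sharp}
Let $x=\tanh(r/4)$ and suppose that $\kappa_1=x^{-2}$. Put
\[
j=\frac{1+x^2}{1-x^2}=\cosh\frac r2,\qquad d=e^{-r/2}x^{1-j},
\]
\[
\psi(s)=(e^s-1)e^{-\sigma_1s/2}|s|^{j-1},\qquad\phi(z)=d\,(1-e^{-\eta_1z})e^{-z/2}|z|^{j-1}.
\]
Then
\begin{enumerate}
\item $hX+Z\geq0$ for $e^{-r}\leq h\leq1$;
\item $hX+Z\geq-C_1h^{-1}(\Ca A+\Ca B)$ for $0<h\leq1$, where $C_1$ depends only on $r$ and $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Part 1.} The function $\Ca S(\zeta)=\sinh(\zeta/2)/(\zeta/2)$ is even and increasing in $|\zeta|$, and
\[
e^{\zeta}-e^{\zeta'}=(\zeta-\zeta')e^{(\zeta+\zeta')/2}\Ca S(\zeta-\zeta').
\]
Since $\sigma_1=x^2\eta_1$, we obtain
\begin{align*}
X&=\eta_1e^{(s-\eta_1z)/2}\,\Ca S(\sigma_1s+\eta_1z)\,\Ca S(s)\cdot(x^2s+z)\,s|s|^{j-1},\\
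Z&=\eta_1e^{(s-\eta_1z)/2}\,\Ca S(\eta_1z)\,\Ca S(z-s)\cdot d\,(z-s)\,z|z|^{j-1}.
\end{align*}
There is nothing to prove if $X,Z\geq0$.

If $Z<0$, then $z=\theta s$ with $0<\theta<1$, and $X>0$. In this case $|z-s|\leq|s|$ and $|\eta_1z|\leq|\sigma_1s+\eta_1z|$, so
\[
-\frac ZX\leq h_-(\theta):=\frac{d\,\theta^j(1-\theta)}{\theta+x^2}.
\]
If $X<0$, then $z=-\theta s$ with $\theta>x^2$, and $Z>0$. Both comparisons of absolute values are now reversed, so
\[
-\frac ZX\geq h_+(\theta):=\frac{d\,\theta^j(1+\theta)}{\theta-x^2}.
\]
As functions of $\log\theta$, $\log h_-$ is concave and $\log h_+$ is convex. Their derivatives at $\theta=x$ are
\[
j-\frac x{1-x}-\frac1{1+x}=0\qquad\text{and}\qquad j+\frac x{1+x}-\frac1{1-x}=0.
\]
Since $(1+x)/(1-x)=e^{r/2}$, it follows that $h_-\leq h_-(x)=e^{-r}$ and $h_+\geq h_+(x)=1$. This proves Part 1.

\emph{Part 2.} Suppose that $0<h\leq1$ and $hX+Z<0$. By the above, $z=\theta s$ with $0<\theta<1$ and $h<h_-(\theta)\leq d\,\theta/x^2$. It suffices to bound $-Z$. If $s>0$, then
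\[
-Z\leq X\leq(1+\kappa_1)\sigma_1s\,e^{\sigma_1s}\psi(s)\leq\frac{1+\kappa_1}{u}\,\Ca A .
\]
If $s<0$, then the concavity of $\zeta\mapsto1-e^{-\zeta}$ gives
\[
\frac{-Z}{\Ca B}=\frac{1-e^{-(1/\theta-1)|z|}}{1-e^{-u|z|}}\leq\max\left\{1,\frac1{u\theta}\right\}\leq1+\frac{d}{ux^2h}.\qedhere
\]
\end{proof}

The second lemma has a loss that is quadratic in $1-h$ near $h=1$. This makes it suitable for long chains of recommendations.

\begin{lemma}\label{l:long}
Write $w=e^s$, $y_1=e^{\sigma_1s}$, $g_1=e^z$ and $p=e^{-\eta_1z}$, and take the test pair of order $1$
\[
\psi(s)=\frac{w-1}{\min\{y_1,1\}},\qquad\phi(z)=\frac{1-p}{\max\{g_1,1\}}.
\]
Let $\Phi_1(s)=(w-1)^+(y_1-1)^+$ and $\Phi_2(z)=(1-g_1)^+(p-1)^+$. Then for $0<h\leq1$,
\[
hX+Z\geq\left(h-\kappa_1\frac{(1-h)^2}{4h}\right)(\Phi_1+\Phi_2).
\]
\end{lemma}
\begin{proof}
\emph{Case $s\geq0\geq z$.} Here $hX+Z=h\Phi_1+\Phi_2+(1-h)(w-1)(p-1)\geq h(\Phi_1+\Phi_2)$.

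\emph{Case $s\leq0\leq z$.} Here $\Phi_1=\Phi_2=0$. We have $X=(1-w)(p/y_1-1)\geq-(1-w)(1-p)$ and $Z=(1-w/g_1)(1-p)\geq(1-w)(1-p)$. Hence $hX+Z\geq0$.

\emph{Case $s,z>0$.} Here $\Phi_2=0$. Put $\theta=z/s$. If $\theta\geq1$, then $Z\geq0$ and $X\geq\Phi_1$. If $\theta<1$, then $w/g_1-1\leq(1-\theta)(w-1)$ by convexity, and $1-p\leq\eta_1z\leq\kappa_1\theta(y_1-1)$. Therefore
\[
hX+Z\geq(w-1)\big(h(y_1-1)-(1-p)(1-h-\theta)\big)\geq\big(h-\kappa_1\theta(1-h-\theta)^+\big)\Phi_1\geq\left(h-\kappa_1\frac{(1-h)^2}4\right)\Phi_1.
\]

\emph{Case $s,z<0$.} Here $\Phi_1=0$. With $\theta=z/s$ we have $p/y_1=p^{1+1/(\kappa_1\theta)}$. Bernoulli's inequality gives $p/y_1-1\geq(1+\frac1{\kappa_1\theta})(p-1)$. Since $X=(p/y_1-1)(1-w)$ and $Z=(w-g_1)(p-1)$,
\[
hX+Z\geq(p-1)\left(1-g_1-(1-w)\Big(1-h-\frac h{\kappa_1\theta}\Big)\right).
\]
If $\theta\geq1$, then $1-w\leq1-g_1$, and the right side is at least $h\Phi_2$. If $\theta<1$, then $1-w\leq(1-g_1)/\theta$ by concavity, and the right side is at least
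\[
\left(1-\frac1\theta\Big(1-h-\frac h{\kappa_1\theta}\Big)^+\right)\Phi_2\geq\left(1-\kappa_1\frac{(1-h)^2}{4h}\right)\Phi_2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:turnpike}}
In each case we verify the assumptions of Proposition \ref{p:core}.

\emph{Case (a).} Choose $u$ so that $\kappa_1=\coth^2(r/4)$. By Lemma \ref{l:sharp}, \eqref{key} holds with $\Phi_1=\Ca A$, $\Phi_2=\Ca B$ and the nonincreasing function
\[
\lambda(\ell)=\tfrac12e^{-r\ell}-C_1e^{r\ell}\one_{\ell>1}.
\]
The constant $C_1$ depends only on $\kappa$ and $r$. The expectation $\E\lambda(N)$ equals $\frac12e^{-r}$ at $R_0=0$ and is continuous there. So there is $R_*(\kappa,r)\in(0,e^{-r})$ such that $\E\lambda(N)\geq0$ for $R_0\leq R_*$. We take $\alpha=r$.

\emph{Case (b).} Here $H<2$. Choose $u$ so that $\kappa_1(H-1)^2=2(2-H)$. By Lemma \ref{l:long}, \eqref{key} holds with the nonincreasing function
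\[
\lambda(\ell)=e^{-r\ell}-\frac{\kappa_1}4\big(e^{r\ell}+e^{-r\ell}-2\big).
\]
From $e^{-r}\geq2-e^r$ we get $(e^{-r}-R_0)/(1-R_0)\geq2-H>0$. Hence $R_0e^r<1$, so we may take $\alpha=r$. Also $\E e^{rN}=(1-R_0)/(e^{-r}-R_0)\leq1/(2-H)$. Therefore
\[
\E\lambda(N)\geq\frac1H-\frac{\kappa_1}4\left(\frac1{2-H}+\frac1H-2\right)=\frac1H\left(1-\frac{\kappa_1(H-1)^2}{2(2-H)}\right)=0.
\]

\emph{Case (c).} Choose $u$ so that $\eta_1=\sigma_1$. For $j\geq1+(1+\sigma_1)M$ the functions
\[
\psi(s)=\sigma_1^{-1}e^{-\sigma_1s}s|s|^{j-1},\qquad\phi(z)=e^{-z}z|z|^{j-1}
\]
increase on $[-M,M]$. Hence
\[
X\geq\int_{-z}^s\psi(\zeta)\sigma_1e^{\sigma_1\zeta}d\zeta=\frac{|s|^{j+1}-|z|^{j+1}}{j+1},\qquad Z\geq\int_s^z\phi(\zeta)e^\zeta d\zeta=\frac{|z|^{j+1}-|s|^{j+1}}{j+1}.
\]
So $hX+Z\geq-|s|^{j+1}/(j+1)$. Moreover $\Ca A\geq2c_1|s|^{j+1}$, where $c_1=\frac u2e^{-u\sigma_1M}$ does not depend on $j$. Thus \eqref{key} holds with
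\[
\Phi_1=|s|^{j+1},\qquad\Phi_2=0,\qquad\lambda(\ell)=c_1e^{-r\ell}-\frac1{j+1}.
\]
For large $j$ we have $\E\lambda(N)=c_1/H-1/(j+1)\geq0$. Since $\lambda$ is bounded, any small $\alpha>0$ will do. \qed

\begin{corollary}\label{c:BG}
Consider the model of \cite{BG}. It has $A=[0,1]$ and $b=1$, the revenue is $KG^\gamma$, and an advertising effort $u$ has effect $v=u^\rho$ and cost $\frac\beta2u^2$. For all $\gamma,\rho\in(0,1]$, $K,\beta,r>0$ and $R_0<1$, with or without a bound on the effort, this model has the turnpike property.
\end{corollary}
\begin{proof}
Here $\Ca C=\frac\beta2v^{2/\rho}$, so (A3) holds with $\sigma=2/\rho-1\geq1$. Assumption (A2) holds with any $\eta\in(1-\gamma,1)$. Thus $\kappa<1$. By Lemma \ref{l:bounds} the optimal control is bounded, so it is also the optimum in the class used in \cite{BG}.
\end{proof}

\begin{remark}
If the effort is not bounded, scaling in \eqref{steady} gives $\bar G=(K/\beta)^{\rho/(2-\rho\gamma)}\bar G_1$, where $\bar G_1$ is the steady state for $K=\beta=1$. Comparing $\bar G$ with $G_0$ gives a long-horizon counterpart of the distinction between supportive and strengthening strategies observed in \cite{BG}.
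\end{remark}

\section{Optimal pulsing}\label{s:pulsing}
\begin{theorem}\label{t:pulsing}
Let $r,\eta,\sigma>0$ and $R_0\in[0,1)$ satisfy
\[
\kappa=\frac\eta\sigma>\left(\frac{\sqrt H+1}{\sqrt H-1}\right)^2.
\]
Then there are a market with these parameters and an initial goodwill such that, for $T=\infty$, the unique optimal control and its goodwill path are periodic and not constant in time. This market does not have the turnpike property.
\end{theorem}
\begin{proof}
We arrange that recommendations prompted by advertising arrive half a period out of phase, while spontaneous recommendations preserve the phase.

\emph{Step 1: the segments.} For an integer $n\geq1$ put
\[
\omega_0=(2n+2)\pi,\qquad a_1=\frac{2n}{2n+2},\qquad a_2=\frac{2n+1}{2n+2},\qquad S=\left(\frac{e^{ra_2}(1-R_0e^{-ra_1})}{1-R_0}\right)^{1/2}>1.
\]
As $n\to\infty$ we have $S\to\sqrt H$. Fix $n$ such that $\kappa(S-1)^2>(S+1)^2$. For $0<\varepsilon<a_2-a_1$ take
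\[
\delta=0,\qquad R=\frac{R_0}\varepsilon\one_{[a_1-\varepsilon,a_1]},\qquad A=[a_2-\varepsilon,a_2],\qquad b=S(1-R_0)\ \text{on }(0,1],\qquad I=\infty.
\]
Revenue will be earned only in the segments $a'>a_2$. For these $a'$ and for $a\in A$ we have $\Lambda_{a,a'}=\iota_0+b\,\iota_a*U$. Its Laplace transform is
\[
L_a(\zeta)=1+\frac{be^{-\zeta a}}{1-\int e^{-\zeta\ell}\mu(d\ell)},\qquad\operatorname{Re}\zeta\geq0 .
\]
In particular $L_a(0)=1+S$.

\emph{Step 2: the frequency.} Define
\[
\Theta_\varepsilon(\omega)=\frac1\varepsilon\int_A\frac{L_a(i\omega)L_a(r-i\omega)}{L_a(0)L_a(r)}\,da .
\]
As $\varepsilon\to0$, this converges locally uniformly in $\omega$ to
\[
\Theta_0(\omega)=\frac{L(i\omega)L(r-i\omega)}{L(0)L(r)},\qquad L(\zeta)=1+\frac{be^{-\zeta a_2}}{1-R_0e^{-\zeta a_1}}.
\]
Since $e^{i\omega_0a_1}=1$ and $e^{i\omega_0a_2}=-1$, the values of $L$ at $0$, $i\omega_0$, $r$ and $r-i\omega_0$ are $1+S$, $1-S$, $1+1/S$ and $1-1/S$. Hence
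\[
\Theta_0(\omega_0)=-\left(\frac{S-1}{S+1}\right)^2<-\frac1\kappa .
\]
Next, $L'=-(L-1)m$, where $m(\zeta)=a_2+a_1R_0e^{-\zeta a_1}/(1-R_0e^{-\zeta a_1})$. We have $m(i\omega_0)=m(0)>0$ and $m(r-i\omega_0)=m(r)>0$, so
\[
\frac{\Theta_0'(\omega_0)}{\Theta_0(\omega_0)}=-i\,\frac{S\,m(0)+m(r)}{S-1}.
\]
Thus $\operatorname{Im}\Theta_0$ changes sign at $\omega_0$. By the intermediate value theorem we can fix a small $\varepsilon$ and an $\omega>0$ near $\omega_0$ such that $\Theta_\varepsilon(\omega)$ is real and less than $-1/\kappa$. Write $\Theta_\varepsilon(\omega)=-1/\kappa_2$. Since $0<\kappa_2<\kappa$, there are $\eta_2\in(0,\eta)$ and $\sigma_2>\sigma$ with $\eta_2/\sigma_2=\kappa_2$.

\emph{Step 3: revenue and cost.} On $[1-\theta,1+\theta]$ put
\[
P_*(g)=1-\eta_2(g-1),\qquad Q_*(w)=1+\sigma_2(w-1).
\]
For small $\theta\in(0,1)$ both functions are positive there, with $-gP_*'/P_*\leq\eta$ and $wQ_*'/Q_*\geq\sigma$. Extend them continuously to $(0,\infty)$ by constant multiples of $g^{-\eta}$ and $w^\sigma$ on each side of this interval. With $G_*=\varepsilon(1+S)$ define
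\[
\Pi_G(a,G)=\frac{e^{ra}\one_{a>a_2}}{1-a_2}\,P_*(G/G_*),\qquad\Ca C_v(a,v)=e^{ra}L_a(r)\,Q_*(v).
\]
Then (A1)--(A3) hold with the prescribed $r$, $R_0$, $\eta$ and $\sigma$.

\emph{Step 4: the periodic solution.} Let $0<\vartheta\leq\theta/(1+\kappa_2)$. For $a\in A$ and all real $\tau$ put
\[
v^\tau(a)=1-\kappa_2\vartheta\operatorname{Re}\left(\frac{L_a(r-i\omega)}{L_a(r)}e^{i\omega\tau}\right).
\]
Then $|v-1|\leq\theta$ on $A$, because $|L_a(r-i\omega)|\leq L_a(r)$. Define $G=\Ca Lv$ by the integral in \eqref{G}, using these values of $v$ for negative times too. The function $G$ is periodic, $\log G$ is bounded, and \eqref{char}--\eqref{renewal} hold for all real times. So for $t\geq0$ it is the state generated by $v$ from $G_0=G(0,\cdot)$.

For $a'>a_2$ we find
\[
G^\tau(a')=G_*\big(1-\kappa_2\vartheta\operatorname{Re}(\Theta_\varepsilon(\omega)e^{i\omega\tau})\big)=G_*(1+\vartheta\cos\omega\tau).
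\]
Hence $G$, and therefore $v$, is not constant in time. Inserting this into \eqref{q} gives, for $a\in A$,
\[
q^\tau(a)=e^{ra}\Big(L_a(r)-\eta_2\vartheta\operatorname{Re}\big(L_a(r-i\omega)e^{i\omega\tau}\big)\Big)=e^{ra}L_a(r)\big(1+\sigma_2(v^\tau(a)-1)\big)=\Ca C_v(a,v^\tau(a)).
\]
This is \eqref{foc}. By Theorem \ref{t:exist}, $v$ is the unique optimal control.
\end{proof}

\section{The critical elasticity ratio}\label{s:critical}
Recall that $\kappa^*(r,R_0)$ is the largest number such that every market with these $r$ and $R_0$ and with $\kappa<\kappa^*(r,R_0)$ has the turnpike property.

\begin{corollary}\label{c:main}
Formulae \eqref{main} and \eqref{sandwich} hold for all $r>0$. The ratio of the upper to the lower bound in \eqref{sandwich} is less than $54$, and it tends to $8$ as $H\to1$.
\end{corollary}
\begin{proof}
Theorem \ref{t:turnpike}(b),(c) and Theorem \ref{t:pulsing} give \eqref{sandwich}. The upper bound is continuous in $R_0$ and equals $\coth^2(r/4)$ at $R_0=0$. Now let $\kappa_0<\coth^2(r/4)$. A market with $\kappa<\kappa_0$ also satisfies (A2) with $\eta=\kappa_0\sigma$. So Theorem \ref{t:turnpike}(a) gives $\kappa^*\geq\kappa_0$ for $R_0\leq R_*(\kappa_0,r)$. This proves the first part of \eqref{main}. As $R_0\to1$ we have $H\to\infty$, and both bounds in \eqref{sandwich} tend to $1$.

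For $H\leq\sqrt3$ the ratio of the bounds is $(\sqrt H+1)^4/(2(2-H))$, which increases from $8$. For $H\geq\sqrt3$ it equals the upper bound, which decreases. Its maximum is therefore $\big((3^{1/4}+1)/(3^{1/4}-1)\big)^2<54$.
\end{proof}

Table \ref{tb} evaluates these formulae. The unit of time is the maximal usage experience. Thus $r=1$ corresponds, for example, to an annual rate of $10\%$ and consumers who stay for ten years.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
 & $R_0=0$ & $R_0=0.5$ & $R_0=0.9$ & $R_0=0.99$\\ \hline
$r=0.028$ & $20408.8$ & $[584,\ 5245]$ & $[17.7,\ 257]$ & $[1,\ 9.6]$\\ \hline
$r=1$ & $16.67$ & $[1,\ 7.9]$ & $[1,\ 2.7]$ & $[1,\ 1.4]$\\ \hline
\end{tabular}
\medskip
\caption{\textit{The critical ratio $\kappa^*(r,R_0)$, or an interval that contains it.}}\label{tb}
\end{table}

Below the threshold, a firm needs no detailed knowledge of its segments to conclude that its advertising should become even. Above the upper bound, the numbers $r$, $R_0$ and $\kappa$ no longer justify that conclusion. The markets of Theorem \ref{t:pulsing} are tuned to resonate, and we do not claim that pulsing is typical there. The exact value of $\kappa^*(r,R_0)$ for $0<R_0<1$, and the behaviour at $\kappa=\kappa^*$, remain open.

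\end{document}
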